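# A Fourth-Root Sparsity Barrier for Double Selection in Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Double selection tests an edge of a graphical model by choosing controls through two regressions and then refitting an ordinary likelihood. Its theory needs both regressions to be sparse. We ask what it achieves when only the graph is sparse, with maximum degree $s$, $n$ observations and $p\ge n$ nodes, where $\log p\le n^{1/40}$. With the customary penalties and large enough constants, it fails on a well-conditioned Ising model of degree ten: an absent edge is estimated to be at least of order $(\log p)^{-6}$. We modify the second selection and prove that the usual Wald interval is valid when $s^2\log p=o(\sqrt n)$. This holds for well-conditioned sub-Gaussian models whose node log-partition function has bounded second and third derivatives. The exponent is sharp. Once $s\ge n^{1/4}\log^3p$, a selection rule reports a false edge in some Ising model with probability tending to one, provided that it retains strong edges, keeps at most $n/\log^4p$ variables, and uses $O(\log p)$ bits about the responses that it refits. With sample splitting, replacing the refit by one Newton step gives validity for $s\log p=o(\sqrt n)$.

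## 1 Introduction

An undirected graphical model records the conditional dependences among the coordinates of a random vector $X=(X_1,\dots,X_p)$. In a pairwise exponential family model, the law of $X_a$ given the other coordinates has density

$$\exp\{x_a\eta-A(\eta)\},\qquad \eta=\theta_{aa}+\sum_{j\ne a}\theta_{aj}X_j, \tag{1}$$

with respect to a base measure. Nodes $a$ and $b$ are adjacent when $\theta_{ab}\neq0$. The Gaussian model has $A(\eta)=\eta^2/2$. The Ising model, with spins in $\{-1,1\}$, has $A(\eta)=\log\cosh\eta$.

Wang and Kolar [2016] proposed inference on $\theta_{ab}$ by double selection. One selects variables that predict $X_a$, adds variables that predict $X_b$ in a weighted linear regression, and refits without a penalty. The output is a textbook likelihood fit, intended to remain valid when weak edges have been missed.

Their argument takes the second regression to be sparse because Markov blankets are small. This is correct for Gaussian models. In other families the conditional mean of $X_b$ is nonlinear, and its best linear approximation can use variables far from $b$. We show that this changes what selection can achieve. Under the assumptions and restrictions of Section 3, we prove the following.

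- Standard double selection need not be $\sqrt n$-consistent, or consistent at any polynomial rate, even at bounded degree (Theorem 3).
- A much coarser second selection restores validity when $s^2\log p=o(\sqrt n)$. Nothing is assumed about sparsity or decay in the second regression (Theorem 4).
- Beyond $s=n^{1/4}$, up to logarithms, no rule that makes limited use of the responses, retains strong edges and keeps at most $n/\log^4p$ variables gives a valid refit. The rule may have unlimited computation and an independent sample (Theorem 5).
- The barrier is caused by refitting. With an independent pilot sample, one Newton step is valid for $s\log p=o(\sqrt n)$ (Theorem 6).

**Related work.** The results connect two lines of research. The first is inference after selection. Double selection is due to Belloni et al. [2014], and Belloni et al. [2016] extended it to generalized linear models. Both assume that the two regressions are approximately sparse. Cha et al. [2021] use greedy selection under weaker conditions on the coefficients. Wüthrich and Zhu [2023] document omitted variable bias of double selection in linear models, and Xia et al. [2023] point out that sparsity of the inverse information is hard to justify in generalized linear models. Debiasing by approximate balance needs no such sparsity [Javanmard and Montanari, 2014, Athey et al., 2018]. Theorem 6 adapts that known idea and is included for comparison. Its condition $s\log p=o(\sqrt n)$ is the familiar threshold for Gaussian graphical models [Ren et al., 2015].

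The second line concerns fits with many parameters. A model with $k$ parameters typically has bias of order $k/n$, which matters once $k$ reaches $\sqrt n$ [Portnoy, 1988, Cordeiro and McCullagh, 1991, Cattaneo et al., 2019, Sur and Candès, 2019]. We construct sparse graphs on which a selection rule must incur either this bias or omitted variable bias. To our knowledge, the resulting exponent $1/4$ and the failure at bounded degree are new.

**Notation.** Throughout, $p\ge n\to\infty$, $s\ge1$ and $L=\log p$. For $u,v\in\mathbb R^n$, let $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$ and $\|u\|_n^2=\langle u,u\rangle$. Products and functions of such vectors act entrywise. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, do not depend on $n,p,s$.

## 2 Methodology

Fix $a\neq b$. Let $y\in\mathbb R^n$ contain the observations of $X_a$. Let $\mathbf X$ be the data matrix with column $a$ replaced by ones, and call its columns $x_j$ the covariates. Write $\theta=(\theta_{aj})_j$, so that the target is $\theta_b$. The negative node log-likelihood is

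$$f(\vartheta)=\langle 1,A(\mathbf X\vartheta)\rangle-\langle y,\mathbf X\vartheta\rangle .$$

For $S\supseteq\{a,b\}$, let $Q_S(\vartheta)$ be the $S\times S$ block of its Hessian. The *refit* on $S$ and its reported variance are

$$\widehat\theta=\arg\min\{f(\vartheta):\operatorname{supp}\vartheta\subseteq S\},\qquad \widehat\sigma^2=[Q_S(\widehat\theta)^{-1}]_{bb}. \tag{2}$$

The Wald interval is $\widehat\theta_b\pm z_{1-\alpha/2}\widehat\sigma/\sqrt n$.

**Standard double selection.** First minimize $f$ plus an $\ell_1$ penalty of level $\lambda_1$, and refit on the support to obtain $\widetilde\theta$. Next minimize

$$\tfrac12\big\langle A''(\mathbf X\widetilde\theta),(x_b-\mathbf X\gamma)^2\big\rangle+\sum_j\lambda_{2j}|\gamma_j|\quad\text{subject to }\gamma_b=0. \tag{3}$$

Finally, refit on the union of the two supports and $\{a,b\}$. Intercepts may be penalized or not. Wang and Kolar use the average of the likelihoods of nodes $a$ and $b$. In this *composite* version, the second stage splits into (3) and its counterpart with $a$ and $b$ exchanged.

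**Coarse double selection.** Our procedure also has three steps, and depends on a tolerance $\lambda$.

1. Let $\widetilde\theta$ minimize $f(\vartheta)+\lambda_1\sum_{j\ne a}|\vartheta_j|$, and let $S_1$ be its support.
2. Draw independent uniform variables $\xi_j\in[0,1)$. Set $\bar\theta_j=\lambda\lfloor\widetilde\theta_j/\lambda+\xi_j\rfloor$ and $\bar d=A''(\mathbf X\bar\theta)$. Start from $J=\{a\}$. Let $r$ be the residual of the least squares regression of $x_b$ on the columns in $J$, with weights $\bar d$. While some $j\neq b$ has $|\langle\bar dr,x_j\rangle|>\lambda$, add the most imbalanced such $j$ to $J$ and recompute $r$.
3. Compute (2) with $S=S_1\cup J\cup\{b\}$.

Rounding makes $J$ essentially independent of the noise in $y$, so the sample need not be split. This is a randomized form of Le Cam's discretization device, also used for replicable algorithms [Impagliazzo et al., 2022].

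**General selectors.** A *$B$-bit selector* chooses $S$ as an arbitrary function of $\mathbf X$, an independent sample of $n$ complete observations, external randomness, and a message with at most $2^B$ possible values. The message may depend on all of these and on $y$. Sample splitting has $B=0$. Choosing among $2^B$ candidate sets built without $y$, for example by cross-validation, is also allowed.

For binary data, the *first-stage table* consists of the first-stage support and the contingency table of the spins in that support, together with $a$ and $b$. It determines $\widetilde\theta$. It takes $O(L)$ bits when the support has bounded size.

The following heuristic explains the exponent. The first stage can miss $s$ coefficients of size about $n^{-1/2}$. If each omitted variable has imbalance $\lambda$, the bias is about $s\lambda/\sqrt n$. Reducing every imbalance to $\lambda$ can require $\lambda^{-2}$ controls, and refitting them creates a bias of about $\lambda^{-2}/n$. Both are negligible only if $s\ll\lambda^{-1}\ll n^{1/4}$.

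## 3 Theoretical Properties

We use two assumptions, with fixed constants $K,\kappa>0$.

**Assumption 1** (Log-partition function). *On $\mathbb R$, $0<A''\le K$ and $|A'''|\le K$.*

**Assumption 2** (Design). *There are numbers $|\mu_j|\le K$ such that the vector $Z$ with $Z_a=1$ and $Z_j=X_j-\mu_j$ for $j\neq a$ satisfies, for every unit vector $v$,*

$$\mathbb E\exp\{(v^TZ)^2/K^2\}\le2,\qquad \mathbb E[A''(\eta)(v^TZ)^2]\ge\kappa .$$

Assumption 1 covers Gaussian nodes and nondegenerate bounded nodes, such as Ising and truncated Poisson nodes. It excludes untruncated Poisson nodes. All proofs are in the appendix.

The first result concerns the standard procedure.

**Theorem 3** (Failure at bounded degree). *Let $L\le n^{1/40}$. There are absolute constants $K,\kappa,C_0$ and Ising models with maximum degree at most ten, bounded parameters and $\theta_{ab}=0$, which satisfy Assumptions 1 and 2 at both $a$ and $b$, such that the following holds.*

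*Fix $C_1\ge C_0$, and run standard double selection, nodewise or composite, with penalty levels in $[C_0,C_1]\cdot\sqrt{L/n}$. The levels $\lambda_{2j}$ may depend on the covariates of their regression and on the first-stage table. With probability tending to one, the estimate of $\theta_{ab}$ is at least $cL^{-6}$, while its reported standard error is $O(n^{-1/2})$.*

These models also satisfy Assumptions 1–5 of Wang and Kolar [2016]. Their Theorem 8 therefore needs sparsity of the second regression, or some substitute, as an additional hypothesis. The next result removes that need by changing the selection.

**Theorem 4** (Validity below the barrier). *Suppose that Assumptions 1 and 2 hold, that node $a$ has degree at most $s$, and that $L\le n^{1/6}$. Take $\lambda_1=C\sqrt{L/n}$ with $C$ large enough, and suppose that*

$$\lambda s\sqrt L\to0,\qquad \lambda n^{1/4}\to\infty . \tag{4}$$

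*Then coarse double selection satisfies $\sqrt n(\widehat\theta_b-\theta_b)/\widehat\sigma\to_{\mathcal D}N(0,1)$ and $\widehat\sigma=O_P(1)$, uniformly over such models. The same holds if Step 1 uses an independent sample of size $n$.*

A tolerance satisfying (4) exists exactly when $s^2L=o(\sqrt n)$. It is much larger than the customary $\sqrt{L/n}$.

Our main result is the converse. Let $\mathcal I(s)$ be the class of Ising models of maximum degree at most $s$ that satisfy the assumptions with the constants of Theorem 3.

**Theorem 5** (The barrier). *Let $L\le\Lambda\le n^{1/40}$ and $s\ge n^{1/4}\Lambda^3$. Consider a selector with $B=O(\Lambda)$. Suppose that, with probability tending to one uniformly over $\mathcal I(s)$,*

$$|S|\le n/\Lambda^4\quad\text{and}\quad S\supseteq\{a,b\}\cup\{j:|\theta_{aj}|\ge1/2\}.$$

*Then there are models in $\mathcal I(s)$ with $\theta_{ab}=0$ under which*

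$$\mathbb P\big(\sqrt n\,\widehat\theta_b\ge c\sqrt{\log n},\ \widehat\sigma\le C\big)\to1 .$$

*In particular, the Wald interval has coverage tending to zero.*

*The conclusion also holds for any rule that runs Step 1 on the main sample with $\lambda_1\in[C_0,C_1]\cdot\sqrt{L/n}$, retains $S_1\cup\{a,b\}$, has $|S|\le n/\Lambda^4$, and uses $y$ only through the first-stage table.*

Take $\Lambda=L$. With an independent pilot, the procedure of Theorem 4 is a selector of the kind in Theorem 5. The largest degree at which this class supports valid inference therefore lies between the orders $n^{1/4}L^{-1/2}$ and $n^{1/4}L^3$.

The last result shows that the data contain enough information well beyond this point.

**Theorem 6** (One Newton step). *Suppose that Assumptions 1 and 2 hold, that node $a$ has degree at most $s$, and that $sL=o(\sqrt n)$. Run Step 1 on an independent sample of size $n$, with $\lambda_1$ as in Theorem 4. Run Step 2 with $\bar\theta=\widetilde\theta$, where $\lambda s\sqrt L\to0$ and $\lambda\sqrt{n/L}\to\infty$. With $S$ as in Step 3, put*

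$$\check\theta_S=\widetilde\theta_S-Q_S(\widetilde\theta)^{-1}\nabla_Sf(\widetilde\theta),\qquad\check\sigma^2=[Q_S(\widetilde\theta)^{-1}]_{bb}.$$

*Then $\sqrt n(\check\theta_b-\theta_b)/\check\sigma\to_{\mathcal D}N(0,1)$ and $\check\sigma=O_P(1)$, uniformly over such models.*

At a Gaussian node, one Newton step equals the refit. Selection and refitting thus reach the exponent $1/2$ for Gaussian nodes, but only $1/4$ for Ising nodes.

## 4 The Hard Models

The construction spreads information about a nonlinear function of two spins over many distant nodes. No intermediate spin is correlated with that function, so linear adjustment along the way cannot screen it off. We use broadcasting on a tree at the threshold of Kesten and Stigum [1966], and the classical device of producing interactions through auxiliary spins [Fisher, 1959].

Fix $L\le\Lambda\le n^{1/40}$. Take a binary tree with root $0$, depth $h$ and $N=2^h$ leaves. Let $\sigma_0$ be a uniform sign. Each child copies its parent's sign through an independent symmetric channel with correlation $\varrho=2^{-1/2}$. The signs $\sigma_x$ are not nodes of the graphical model. The nodes are generated as follows, with independent randomness at each step.

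- **Pairs.** For each tree vertex $x$, draw a uniform sign $U_x$, called its mask, and set $U_x'=U_x\sigma_x$. Both are nodes. The root pair is $(X_1,X_2)$.
- **Links.** For each tree edge $xx'$, add a spin with conditional mean $\tanh\{\beta_0(U_x+U_x'+U_{x'}-U'_{x'})\}$. Here $\beta_0>0$ solves $4\log\cosh2\beta_0-\log\cosh4\beta_0=8\operatorname{artanh}\varrho$. A solution exists because the left side is zero at zero and tends to infinity.
- **Readouts.** For each leaf $u$, add a spin $X_u$ with conditional mean $\tanh\{\beta(U_u+U_u'-1)\}$, where $\beta=\Lambda^{-2/3}$.
- **Targets.** Add $X_a$ and $X_b$, each with conditional mean $\tanh\eta^\circ$, where $\eta^\circ=-1+(X_1+X_2)/2$.

Pad with isolated uniform spins to reach $p$ nodes. Call the resulting law $P_0$, and center $Z$ by the means under $P_0$. For a set $T$ of leaves, add weak edges from $a$ to the corresponding readouts:

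$$dP_T\propto e^{X_a\nu}\,dP_0,\qquad \nu=n^{-1/2}\sum_{u\in T}Z_u .$$

Every $P_T$ has $\theta_{ab}=0$ and $\eta=\eta^\circ+\nu$. With $\bar s=n^{1/4}\Lambda^3$, we use two regimes:

$$\text{(I)}\ \ N\asymp n/\Lambda^6,\ T=\emptyset;\qquad\qquad\text{(II)}\ \ \sqrt n\Lambda/2<N\le\sqrt n\Lambda,\ |T|\le\bar s .$$

Let $d^\circ=A''(\eta^\circ)$. Let $r^\circ$ be the residual of the $d^\circ$-weighted regression of $X_b$ on $(1,X_1,X_2)$ under $P_0$. Put $V=\mathbb E_0[d^\circ (r^\circ)^2]$, $w^\circ=r^\circ/V$ and $g=-w^\circ A'''(\eta^\circ)/2$. These are fixed bounded functions of three spins.

**Lemma 7.** *In both regimes the following hold.*

*(a) $P_0$ is an Ising model with maximum degree at most ten and bounded parameters. Each $P_T$ satisfies Assumptions 1 and 2 with absolute constants.*

*(b) $\mathbb E_0[d^\circ w^\circ Z_j]$ equals $1$ for $j=b$, equals a positive number $q\asymp\Lambda^{-2}N^{-1/2}$ for every readout, and vanishes otherwise.*

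*(c) The constant $c_*=\mathbb E_0g/\mathbb E_0d^\circ$ is positive, and $\|\mathbb E_0[(g-c_*d^\circ)ZZ^T]\|_F^2\lesssim h$.*

From now on $Z$ also denotes the $n\times p$ design matrix, and functions of one observation also denote their vectors of sample values. The next lemma displays the two biases.

**Lemma 8.** *In either regime, let $S\supseteq\{a,b,1,2\}$ be chosen by an $O(\Lambda)$-bit selector, with $k=|S|\le n/\Lambda^4$. Define*

$$Q^\circ_S=Z_S^T\operatorname{diag}(d^\circ)Z_S/n,\qquad w=Z_S(Q_S^\circ)^{-1}e_b .$$

*Uniformly in $T$, with $P_T$-probability tending to one, the refit exists, $\widehat\sigma\le C$ and $\|w-w^\circ\|_n\lesssim q\sqrt k$. Moreover,*

$$\sqrt n\,\widehat\theta_b=\sum_{u\in T}\langle d^\circ w,Z_u\rangle+(c_*+o_P(1))\frac{k}{\sqrt n}+O_P(1). \tag{5}$$

In regime (I), the standard second stage selects at least $cN$ variables, so the second term is large. In regime (II), a selector cannot locate $T$. The first term is then large unless $k$ is so big that the second dominates, and the two biases have the same sign.

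## 5 Conclusion

A sparse graph does not make both regressions in double selection sparse. For Ising models and the selectors studied here, refitting supports valid inference up to degree $n^{1/4}$, apart from logarithms, and no further. One can either select fewer controls than the customary penalty does, or stop the refit after one Newton step. The logarithmic gap between Theorems 4 and 5 remains open. We make no claim about selectors with unrestricted access to the responses, about refits with more than $n/\log^4p$ variables, or about untruncated Poisson nodes.

## References

S. Athey, G. W. Imbens, and S. Wager. Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Stat. Soc. B*, 80(4), 2018.

A. R. Barron, A. Cohen, W. Dahmen, and R. A. DeVore. Approximation and learning by greedy algorithms. *Ann. Stat.*, 36(1), 2008.

A. Belloni and V. Chernozhukov. Least squares after model selection in high-dimensional sparse models. *Bernoulli*, 19(2), 2013.

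A. Belloni, V. Chernozhukov, and C. Hansen. Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.*, 81(2), 2014.

A. Belloni, V. Chernozhukov, and Y. Wei. Post-selection inference for generalized linear models with many controls. *J. Bus. Econ. Stat.*, 34(4), 2016.

M. D. Cattaneo, M. Jansson, and X. Ma. Two-step estimation and inference with possibly many included covariates. *Rev. Econ. Stud.*, 86(3), 2019.

J. Cha, H. D. Chiang, and Y. Sasaki. Inference in high-dimensional regression models without the exact or $L^p$ sparsity. Preprint, 2021.

G. M. Cordeiro and P. McCullagh. Bias correction in generalized linear models. *J. R. Stat. Soc. B*, 53(3), 1991.

M. E. Fisher. Transformations of Ising models. *Phys. Rev.*, 113, 1959.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In *Proc. STOC*, 2022.

A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.*, 15, 2014.

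H. Kesten and B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Stat.*, 37, 1966.

S. N. Negahban, P. Ravikumar, M. J. Wainwright, and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Stat. Sci.*, 27(4), 2012.

S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Stat.*, 16(1), 1988.

Z. Ren, T. Sun, C.-H. Zhang, and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Stat.*, 43(3), 2015.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

P. Sur and E. J. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci.*, 116(29), 2019.

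J. Wang and M. Kolar. Inference for high-dimensional exponential family graphical models. In *Proc. AISTATS*, 2016.

K. Wüthrich and Y. Zhu. Omitted variable bias of Lasso-based inference methods: a finite sample analysis. *Rev. Econ. Stat.*, 105(4), 2023.

L. Xia, B. Nan, and Y. Li. Debiased lasso for generalized linear models with a diverging number of covariates. *Biometrics*, 79(1), 2023.

## Appendix A: Preliminary Bounds

Unless stated otherwise, we parametrize by the centered design $Z$. This changes only the intercept, and leaves the edge estimates and reported variances unchanged. Put $\varepsilon=y-A'(\eta)$ and $d=A''(\eta)$. Given $Z$, the $\varepsilon_i$ are independent and centered, with variances $d_i$. Since $A''\le K$, they satisfy $\mathbb E[e^{t\varepsilon_i}\mid Z]\le e^{Kt^2/2}$.

The next two lemmas follow standard arguments [Negahban et al., 2012, Belloni and Chernozhukov, 2013]. We prove the forms that we need.

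**Lemma 9.** *Let Assumptions 1 and 2 hold, let $mL=o(n)$, and let $\phi$ be a fixed bounded function of one row of $Z$. With probability $1-o(1)$, the following hold.*

*(a) For every $k$ and every $k$-sparse unit vector $v$, $\|Zv\|_\infty\lesssim\sqrt{kL}$ and*

$$\langle1,|Zv|^t\rangle^{1/t}\lesssim1+\sqrt{kL}\,n^{-1/t},\qquad t=2,3,4.$$

*(b) For every $|S|\le n/L$, the matrix $Z_S^T\operatorname{diag}(\phi)Z_S/n$ is within $C\sqrt{|S|L/n}$ of its mean in operator norm.*

*(c) There is $c_0>0$ such that, whenever $\|\zeta-\eta\|_n\le c_0$ and $\|\Delta\|_1\le5\sqrt m\|\Delta\|$,*

$$\langle A''(\zeta),(Z\Delta)^2\rangle\ge c\|\Delta\|^2,\qquad\langle A'(\zeta+Z\Delta)-A'(\zeta),Z\Delta\rangle\ge c\min(\|\Delta\|^2,\|\Delta\|).$$

*(d) If $|S|\le m$, $\vartheta$ is supported on $S$, $\|Z\vartheta-\eta\|_n\le c_0$ and $\|\nabla_Sf(\vartheta)\|=o(1)$, then the refit exists, is unique, and satisfies $\|\widehat\theta-\vartheta\|\lesssim\|\nabla_Sf(\vartheta)\|$.*

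*Proof.* (a) For fixed $v$ and $I\subseteq[n]$, we have $\mathbb E\exp\{\sum_{i\in I}(Zv)_i^2/K^2\}\le2^{|I|}$. Take a union bound over $k$, over $I$, and over $1/2$-nets of the $k$-sparse spheres, which have at most $(5p)^k$ points in total. This gives

$$\sum_{i\in I}(Zv)_i^2\lesssim kL+|I|\log(en/|I|).$$

The case $|I|=1$ is the first claim. Let $i_0\le n$ be the largest integer with $i_0\log(en/i_0)\le 2kL$. The $i_0$ largest entries have sum of squares $O(kL)$. For $i>i_0$, the $i$th largest has square $O(\log(en/i))$. Summing proves the second claim.

(b) Apply Bernstein's inequality on $1/4$-nets of the same spheres.

(c) Let $\varphi(t)=\min\{|t|,(M-|t|)_+\}^2$. It is $M$-Lipschitz and at most $t^2\mathbf 1\{|t|\le M\}$. For a large constant $M$, Assumption 2 gives $\mathbb E[d\,\varphi(v^TZ)]\ge\kappa/2$ for all unit $v$. By symmetrization and contraction, the expected supremum of the sampling error over $\|v\|_1\le5\sqrt m$ is $O(\sqrt{mL/n})$. Hence $\langle d,\varphi(Zv)\rangle\ge\kappa/3$ for all such unit $v$. For $t\ge0$,

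$$\langle A''(\zeta+tZv),(Zv)^2\rangle\ge\kappa/3-KM^2(\|\zeta-\eta\|_n+tM).$$

This is at least $\kappa/6$ when $c_0$ and $t$ are small. Integrate in $t$, and use monotonicity of $A'$ for larger $t$.

(d) By (c), $f$ is strictly convex on vectors supported on $S$. Its radial derivative from $\vartheta$ is positive beyond radius $C\|\nabla_Sf(\vartheta)\|$. ∎

We repeatedly use the following consequence of (a): $\|Z_S^Tv/n\|\lesssim\|v\|_n$ whenever $|S|\le n/L$.

**Lemma 10.** *Work on the event of Lemma 9, and let $\lambda_0\sqrt m\to0$. Let $F$ be the node loss, the composite loss, or the quadratic loss in (3). Let $\vartheta^\circ$ be supported on a set $\mathcal A$ with $|\mathcal A|\le m$. Suppose that the predictors at $\vartheta^\circ$, or the predictor defining the weights in (3), are within $c_0$ of the true ones in $\|\cdot\|_n$. If $D=\nabla F(\vartheta)-\nabla F(\vartheta^\circ)$ satisfies*

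$$\|D_{\mathcal A}\|\le\lambda_0\sqrt m,\qquad \operatorname{sign}(\vartheta_j)D_j\le-\lambda_0/4\quad(j\in\operatorname{supp}\vartheta\setminus\mathcal A),$$

*then $\|\vartheta-\vartheta^\circ\|\lesssim\lambda_0\sqrt m$ and $|\operatorname{supp}\vartheta|\lesssim m$.*

*Proof.* With $\Delta=\vartheta-\vartheta^\circ$, convexity gives

$$0\le D^T\Delta\le\lambda_0\sqrt m\|\Delta\|-\lambda_0\|\Delta_{\mathcal A^c}\|_1/4.$$

Thus $\|\Delta\|_1\le5\sqrt m\|\Delta\|$, and Lemma 9(c) gives the first claim. For the composite loss, apply that lemma, with $2m$ in place of $m$, to the node whose part of $\Delta$ has the larger norm.

For each node, the gradient difference has the form $Z^Tv/n$ with $\|v\|_n^2\lesssim D^T\Delta\lesssim m\lambda_0^2$, because $A''\le K$. Any $I\subseteq\operatorname{supp}\vartheta\setminus\mathcal A$ with $|I|\le n/L$ therefore has $|I|\lambda_0^2/16\le\|D_I\|^2\lesssim m\lambda_0^2$. Since $m=o(n/L)$, this bounds the whole support. ∎

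## Appendix B: Proofs of Theorems 4 and 6

With probability $1-o(1)$, $\|Z^T\varepsilon/n\|_\infty\le\lambda_1/2$. Together with Lemma 9(c), this makes the objective in Step 1 coercive. Its optimality conditions and Lemma 10 give

$$|S_1|\lesssim s,\qquad\|\widetilde\theta-\theta\|\lesssim\sqrt{sL/n},\qquad\|\widetilde\theta-\theta\|_1\lesssim s\sqrt{L/n}. \tag{6}$$

The $\ell_1$ bound also holds without centering, since $|\mu_j|\le K$. Both norm bounds apply to $\theta_{S^c}$, since $S\supseteq S_1$.

Put $k=\lambda^{-2}$, so that $s^2L=o(k)$. Each addition in Step 2 reduces $\langle\bar d,r^2\rangle$ by at least $\lambda^2/\langle\bar d,Z_j^2\rangle\ge c\lambda^2$, and the initial value is $O(1)$. This is the usual greedy argument [Barron et al., 2008], and it gives $|S|\lesssim k$.

Define $\bar w=r/\langle\bar d,r^2\rangle$. When $\|Z\bar\theta-\eta\|_n=o(1)$, Lemma 9(c) shows that $\langle\bar d,r^2\rangle\asymp1$ and that $\bar w=Zv$ with $\|v\|\asymp1$. By construction,

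$$\langle\bar d\bar w,Z_b\rangle=1,\qquad\langle\bar d\bar w,Z_j\rangle=0\ \ (j\in J),\qquad|\langle\bar d\bar w,Z_j\rangle|\lesssim\lambda\ \ (j\ne b). \tag{7}$$

**Proof of Theorem 4.** *Rounding.* Let $\theta^\xi$ be the result of rounding the true uncentered parameter with the same $\xi$. Given the data,

$$\mathbb P(\bar\theta\ne\theta^\xi)\le\|\widetilde\theta-\theta\|_1/\lambda\lesssim(\lambda s\sqrt L)\,k/\sqrt n\to0.$$

We may therefore run Step 2 with $\theta^\xi$, which makes $J$ and $\bar w$ functions of $(Z,\xi)$. The rounding errors are independent, centered, bounded by $\lambda$, and zero off the support of $\theta$. Hence $\|\theta^\xi-\theta\|=O_P(\lambda\sqrt s)$, also after centering.

*The refit.* Since $kL\le n^{2/3}$, Lemma 9(a) and Hölder's inequality give, for all $O(k)$-sparse vectors,

$$\langle|Zv_1|,|Zv_2||Zv_3|\rangle\lesssim\|v_1\|\|v_2\|\|v_3\|. \tag{8}$$

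A conditional second moment bound gives $\|Z_J^T\varepsilon/n\|=O_P(\sqrt{k/n})$. The other $O(s)$ coordinates in $S$ contribute $O(\sqrt{sL/n})$. Apply Lemma 9(d) at the restriction of $\theta$ to $S$, using (6). It shows that $\Delta=\widehat\theta-\theta$ has norm $O_P(\sqrt{k/n})$.

Let $w=Z_SQ_S(\theta)^{-1}e_b$. Taylor expansion of the score equation, with (8) for the remainder, yields

$$\Delta_b=\langle w,\varepsilon\rangle+\langle dw,Z_{S^c}\theta_{S^c}\rangle+O_P(k/n). \tag{9}$$

The last term is $o_P(n^{-1/2})$ by (4).

*The two leading terms.* By (7), $\|Z_S^T(\bar d\bar w)/n-e_b\|\lesssim\lambda\sqrt s$. By (8), replacing $\bar d$ with $d$ changes this vector by $O_P(\lambda\sqrt s)$. Since $Z_S^T(dw)/n=e_b$, and both $w$ and $\bar w$ lie in the span of $Z_S$, we obtain $\|w-\bar w\|_n=O_P(\lambda\sqrt s)$. The second term of (9) is therefore

$$O_P\big(\lambda\|\theta_{S^c}\|_1+\lambda\sqrt s\,\|\theta_{S^c}\|\big)=O_P\big(\lambda s\sqrt{L/n}\big)=o_P(n^{-1/2}).$$

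Given $(Z,\xi)$, the vector $w$ is determined by $S_1$, which has $p^{O(s)}$ possible values under (6). A union bound gives

$$|\langle w-\bar w,\varepsilon\rangle|\lesssim\|w-\bar w\|_n\sqrt{sL/n}=o_P(n^{-1/2}).$$

Thus $\sqrt n\Delta_b=\sqrt n\langle\bar w,\varepsilon\rangle+o_P(1)$. The leading term has conditional variance $\langle d,\bar w^2\rangle\asymp1$, and Lyapunov's condition holds by (8). Finally, (8) gives $\|Q_S(\widehat\theta)-Q_S(\theta)\|=o_P(1)$. Hence $\widehat\sigma^2=\langle d,w^2\rangle+o_P(1)=\langle d,\bar w^2\rangle+o_P(1)$. All bounds hold along every sequence of models, which proves uniformity. ∎

**Proof of Theorem 6.** Here $kL=o(n)$. The vector $w=Z_SQ_S(\widetilde\theta)^{-1}e_b$ depends only on $Z$ and the pilot sample. Equation (7) gives $\|w-\bar w\|_n\lesssim\lambda\sqrt s$. Taylor expansion gives

$$\check\theta_b-\theta_b=\langle w,\varepsilon\rangle+\langle\bar dw,Z_{S^c}\theta_{S^c}\rangle+O\big(\|w\|_n\|(Z(\widetilde\theta-\theta))^2\|_n\big).$$

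The second term is $O(\lambda s\sqrt{L/n})$ as before. The third is $O(sL/n)$ by (6) and Lemma 9(a) with $t=4$. That lemma also gives $\|w\|_\infty\lesssim\sqrt{kL}=o(\sqrt n)$, which implies Lyapunov's condition, and $\|\bar d-d\|_\infty\lesssim sL/\sqrt n\to0$. Thus $\check\sigma^2=\langle\bar d,w^2\rangle\asymp1$ differs by $o(1)$ from the conditional variance. ∎

## Appendix C: Proofs of Lemmas 7 and 8

**Proof of Lemma 7.** Given $\sigma=(\sigma_x)_x$, the masks are independent and uniform. Each node is a function of at most two masks and its own randomness. Pair spins, links and isolated spins have conditional mean zero by sign symmetry. For a readout,

$$\mathbb E_0[Z_u\mid\sigma]=\tau\sigma_u,\qquad\tau=(3\tanh\beta-\tanh3\beta)/4\asymp\Lambda^{-2}. \tag{10}$$

(a) Multiply the conditional probabilities that define $P_0$. The normalizer of a readout or target depends on two spins, so its logarithm is pairwise. The log-normalizer of a link is an even function of four spins. Its only term of degree above two is

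$$\tfrac18(4\log\cosh2\beta_0-\log\cosh4\beta_0)\,\sigma_x\sigma_{x'} .$$

It cancels the term $\operatorname{artanh}(\varrho)\sigma_x\sigma_{x'}$ from the broadcast. So $P_0$ is an Ising model with bounded parameters. A pair spin is adjacent to its partner, to three spins for each incident tree edge, and to any attached readout or targets. All degrees are therefore at most ten.

For a unit vector $v$, the bounded differences inequality shows that $v^TZ-\mathbb E_0[v^TZ\mid\sigma]$ is sub-Gaussian with an absolute constant. The conditional mean is $\tau\sum_uv_u\sigma_u+O(1)$. Reveal the signs from the root downward. The martingale increment of $\sum_uv_u\sigma_u$ at a vertex $x$ of depth $t$ is at most

$$2\varrho^{h-t}\Big|\sum_{u\text{ below }x}v_u\Big|\le2\Big(\sum_{u\text{ below }x}v_u^2\Big)^{1/2}.$$

The squares of these bounds sum to at most $4(h+1)$. Since $\tau^2h\lesssim1$, Azuma's inequality proves the sub-Gaussian condition.

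Color the graph properly with eleven colors. Given the other spins, those in one color class are independent, with variances bounded below. Choosing the class that carries the most mass of $v$ gives $\operatorname{Cov}_0(X)\succeq cI$. As $\eta$ is bounded, Assumption 2 follows for $P_0$. It transfers to $P_T$ because

$$dP_T/dP_0=1+O(\bar s/\sqrt n)\ \text{ uniformly},\qquad\mathbb E_0|dP_T/dP_0-1|\lesssim\sqrt{|T|/n}. \tag{11}$$

These bounds follow from $|\nu|\le2|T|/\sqrt n$ and $\mathbb E_0\nu^2\lesssim|T|/n$.

(b) The function $d^\circ\mathbb E_0[r^\circ\mid X_1,X_2]$ is orthogonal to $1,X_1,X_2$. It therefore equals $t_1\sigma_0$ for some number $t_1$. Dividing by $d^\circ$ and correlating with $\sigma_0$ gives

$$t_1=t_0/\mathbb E_0[1/d^\circ],\qquad t_0=\mathbb E_0[\sigma_0\tanh\eta^\circ]=(2\tanh1-\tanh2)/4>0.$$

For $j\ne b$, conditional independence gives $\mathbb E_0[d^\circ w^\circ Z_j]=(t_1/V)\mathbb E_0[\sigma_0Z_j]$. By (10), this equals $q=t_1\tau N^{-1/2}/V$ for readouts and zero otherwise. The case $j=b$ is the normalization of $w^\circ$.

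(c) Since $g=w^\circ d^\circ\tanh\eta^\circ$, we have $\mathbb E_0g=t_0t_1/V>0$.

The matrix in (c) has bounded operator norm. Hence the rows and columns of $a,b,1,2$ and the two links at the root contribute $O(1)$ to its squared Frobenius norm. Every other entry is a fixed multiple of $\mathbb E_0[\sigma_0Z_jZ_l]$, because $g-c_*d^\circ$ is centered and depends on the remaining nodes only through $\sigma_0$.

If $j$ and $l$ share no mask, this entry vanishes. For two readouts this uses $\mathbb E_0[\sigma_0\sigma_u\sigma_v]=0$. If they share a mask at depth $t$, the entry is $O(\varrho^t)$ by the Markov property, and there are $O(2^t)$ such pairs. Each depth contributes $O(1)$. ∎

**Proof of Lemma 8.** *Design bounds.* In both regimes, $\sqrt{L/n}+\sqrt{|T|/n}=o(q)$. Hoeffding's inequality, (11) and Lemma 7(b) give, uniformly in $j$,

$$\langle d^\circ w^\circ,Z_j\rangle=\mathbf 1\{j=b\}+q\mathbf 1\{j\text{ is a readout}\}+o(q). \tag{12}$$

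By Lemma 9(b) and (11), both $Q_S^\circ$ and $G_S=Z_S^T\operatorname{diag}(g)Z_S/n$ are within $o(1/\Lambda)$ of their $P_0$-means in operator norm, for all $|S|\le n/\Lambda^4$. Since $w^\circ$ is in the span of $Z_S$,

$$w-w^\circ=Z_S(Q_S^\circ)^{-1}\{e_b-Z_S^T(d^\circ w^\circ)/n\}.$$

Using (12) gives $\|w-w^\circ\|_n\lesssim q\sqrt k$. Using the operator norm bound instead gives

$$\|w-w^\circ\|_n\lesssim q\sqrt N+o(1/\Lambda)=o(1/\Lambda). \tag{13}$$

*Noise bounds.* Let $H=Z_S(Q_S^\circ)^{-1}Z_S^T/n$. It has rank $k$ and bounded norm, and $H\operatorname{diag}(d^\circ)H=H$. Its rows have squared norm $O(k/n)$, since $|Z_{ij}|\le2$.

Condition on $Z$ and on the selector's independent sample and randomness. There are then $e^{O(\Lambda)}$ candidate sets. We apply Hoeffding's inequality to linear forms in $\varepsilon$. For quadratic forms we use the Hanson–Wright inequality [Rudelson and Vershynin, 2013]: for independent, centered, bounded $\varepsilon_i$, the form $\varepsilon^TM\varepsilon$ is within $C(\sqrt z\|M\|_F+z\|M\|)$ of its mean with probability at least $1-2e^{-z}$. A union bound gives, for all candidates,

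$$|\langle w-w^\circ,\varepsilon\rangle|=o(n^{-1/2}),\qquad\|H\varepsilon\|_\infty\lesssim\sqrt{k\Lambda/n},$$

$$n\langle g,(H\varepsilon)^2\rangle=\operatorname{tr}\{(Q_S^\circ)^{-1}G_S\}+o(k)+O(\sqrt{k\Lambda}+\Lambda).$$

In computing the last mean we used $\|d-d^\circ\|_\infty=o(1)$. By Lemma 7(c), the trace equals $c_*k+o(k)+O(\sqrt{kh})$. Consequently,

$$\langle w,\varepsilon\rangle=O_P(n^{-1/2}),\qquad\langle g,(H\varepsilon)^2\rangle=(c_*+o(1))k/n+o(n^{-1/2}). \tag{14}$$

*Expansion.* Put $\delta=A'(\eta)-A'(\eta^\circ)=d^\circ\nu+O(\nu^2)$. By Lemma 9(a), $\|\delta\|_n^2\lesssim\bar s/n$ and $\|\nu^2\|_n\lesssim\bar s/n$. The vector $H\delta$ equals $Z_Sv$ with $\|v\|^2\lesssim\bar s/n$, so the same lemma gives

$$\|(H\delta)^2\|_n\lesssim(\bar s/n)(1+kL/\sqrt n)\lesssim(\bar s+k)/n.$$

Let $\ell=H(\varepsilon+\delta)$ and $\rho=\Lambda(k+\bar s)/n\le2\Lambda^{-3}$. Then $\|\ell\|_n^2\le\|\ell^2\|_n\lesssim\rho$.

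Define $R(t)=A'(\eta^\circ+t)-A'(\eta^\circ)-d^\circ t$. At the parameter on $S$ whose predictor is $\eta^\circ+\ell$, the gradient $\nabla_Sf$ equals $Z_S^TR(\ell)/n$, which has norm $O(\rho)$. By Lemma 9(d), the refit exists and has predictor $\eta^\circ+\ell+e$ with $\|e\|_n\lesssim\rho$. Lemma 9(c) then gives $\widehat\sigma\le C$. The score equation gives the exact identity

$$\widehat\theta_b=\langle w,\varepsilon\rangle+\langle w,\delta\rangle-\langle w,R(\ell+e)\rangle. \tag{15}$$

The middle term is $n^{-1/2}\sum_{u\in T}\langle d^\circ w,Z_u\rangle+O(\bar s/n)$.

Since $R$ is Lipschitz, $\|R(\ell+e)\|_n\lesssim\rho$. Entrywise,

$$|R(\ell+e)-A'''(\eta^\circ)\ell^2/2|\lesssim|\ell|^3+|e||\ell|+e^2 .$$

Boundedness of $w^\circ$ and the Cauchy–Schwarz inequality now give

$$-\langle w,R(\ell+e)\rangle=\langle g,\ell^2\rangle+O\big(\rho^{3/2}+\rho\|w-w^\circ\|_n\big).$$

By (13), the error is $o((k+\bar s)/n)$. Replacing $\ell$ by $H\varepsilon$ costs $O((\sqrt{k\bar s\Lambda}+\bar s)/n)$. This is $o(k/n)+o(n^{-1/2})$, because $\sqrt{k\bar s\Lambda}\le k/\Lambda+\bar s\Lambda^2$ and $\bar s\Lambda^2\le n^{3/8}$. Substituting (14) into (15) proves (5). ∎

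## Appendix D: Proofs of Theorems 5 and 3

**Proof of Theorem 5.** Use regime (II). Put each leaf in $T$ independently with probability

$$\pi=\Lambda^2\sqrt{\log n}\big/(4\sqrt N).$$

Then $\pi N\le\bar s/4$ and $\Omega:=\pi Nq\asymp\sqrt{\log n}$. With probability tending to one, $|T|=(1+o(1))\pi N$ and $P_T\in\mathcal I(s)$. The edges from $a$ to $1$ and $2$ have weight $1/2$, so Lemma 8 applies.

*The data do not locate $T$.* Let $\pi_u$ be the posterior probability that $u\in T$, given both samples. Fix $T\setminus\{u\}$, and let $\mathcal L$ be the likelihood ratio of the $2n$ observations for $u\in T$ against $u\notin T$. The ratio for one observation has mean one and is uniformly $1+O(n^{-1/2})$. Thus $\mathbb E_{u\notin T}\mathcal L^2\le C$. By Jensen's inequality,

$$\mathbb E\pi_u^2\le\mathbb E_{u\notin T}\frac{\pi^2\mathcal L^2}{1-\pi+\pi\mathcal L}\le C\pi^2 .$$

Consequently, for any unit vector $(v_u)$ computed from the data and the selector's randomness,

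$$\mathbb E\sum_{u\in T}|v_u|=\mathbb E\sum_u\pi_u|v_u|\le C\pi\sqrt N. \tag{16}$$

*The two biases.* The vector with entries $\langle d^\circ(w-w^\circ),Z_u\rangle$, indexed by all leaves, is computed without knowledge of $T$. Since $N\le n/L$, its norm is $O(\|w-w^\circ\|_n)=O(q\sqrt k)$. Equations (12) and (16) give

$$\sum_{u\in T}\langle d^\circ w,Z_u\rangle=(1+o_P(1))\Omega+O_P\big(\Omega\sqrt{k/N}\big).$$

As $\Omega\sqrt n/N\to0$,

$$\Omega\sqrt{k/N}=\big(\Omega\sqrt n/N\big)^{1/2}\big(\Omega k/\sqrt n\big)^{1/2}=o\big(\Omega+k/\sqrt n\big).$$

Therefore (5) becomes

$$\sqrt n\,\widehat\theta_b=(1+o_P(1))\big(\Omega+c_*k/\sqrt n\big).$$

The conclusion holds on average over $T$, and hence for some sequence of fixed sets $T$ with $P_T\in\mathcal I(s)$.

*A first stage on the main sample.* Let $\theta^\circ$ be the parameter with predictor $\eta^\circ$, and let $|T|\le2\pi N$. Expanding $dP_T/dP_0$ gives

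$$\mathbb E_T[Z_j(X_a-\tanh\eta^\circ)]=n^{-1/2}\sum_{u\in T}\mathbb E_0[d^\circ Z_jZ_u]+O(\bar s/n).$$

At most one readout $u$ shares a mask with $j$. For every other $u$, the summand is $\tau\mathbb E_0[d^\circ Z_j\sigma_u]$, and there are three cases.

- If $j$ is $a,b,1,2$ or a link at the root, the summand is $O(q)$.
- If $j$ is a readout $v$, it is $O(\tau^2\varrho^{\operatorname{dist}(u,v)})$. These terms sum to $O(\tau^2h)$.
- Otherwise it is zero.

The sum is thus $O(1+\Omega)=O(\sqrt L)$. By Hoeffding's inequality, $\|\nabla f(\theta^\circ)\|_\infty\le C\sqrt{L/n}$ with probability tending to one, for an absolute $C$. Take $C_0\ge2C$. Lemma 10, with $\mathcal A=\{a,b,1,2\}$, gives $|S_1|=O(1)$ and $\|\widetilde\theta-\theta^\circ\|=o(1)$. Hence $S_1\supseteq\{1,2\}$, and the first-stage table takes $O(L)$ bits. The rule agrees with an $O(L)$-bit selector with probability tending to one, and the preceding argument applies. ∎

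**Proof of Theorem 3.** Use $P_0$ in regime (I), with $\Lambda=L$. This model is symmetric in $a$ and $b$. All statements below hold with probability tending to one.

*First stage.* The gradient at the true parameter has maximum norm at most $C\sqrt{L/n}$, with $C$ absolute. Centering changes the derivative in coordinate $j$ by $\mu_j$ times an intercept derivative, and $\mu_j=o(1)$ for $j\notin\{a,b\}$. For large $C_0$, the optimality conditions therefore verify Lemma 10 with $m=O(1)$ and $\lambda_0=\lambda_1$. Here $\mathcal A$ consists of the true support and the target coordinate. The selected support has bounded size and contains the true support.

By the curvature bound in Lemma 9(c), its refit satisfies $\|\widetilde\theta-\theta\|_1\lesssim\sqrt{L/n}$. Thus the weights $\widetilde d$ in (3) satisfy $\|\widetilde d-d^\circ\|_\infty\lesssim\sqrt{L/n}$. The final set $S$ for node $a$ depends on $y$ only through a table of $O(L)$ bits.

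*Second stage.* Let $F$ be the quadratic loss in (3), let $\widehat\gamma$ be the penalized minimizer, and define $\gamma^\circ$ by $r^\circ=x_b-Z\gamma^\circ$. The optimality conditions give $\|\nabla F(\widehat\gamma)\|_\infty\lesssim\sqrt{L/n}=o(q)$. By (12), the difference $D=\nabla F(\widehat\gamma)-\nabla F(\gamma^\circ)$ satisfies

$$D_j=Vq\,\mathbf 1\{j\text{ is a readout}\}+o(q),\qquad j\neq b. \tag{17}$$

Let $\mathcal A$ contain all non-isolated nodes and the first-stage support, so that $|\mathcal A|\lesssim N$. For $j\notin\mathcal A$, Hoeffding's inequality gives $|\langle d^\circ r^\circ,Z_j\rangle|\le C\sqrt{L/n}$ with $C$ absolute. The difference $\widetilde d-d^\circ$ is a combination of boundedly many monomials $\chi$ of bounded degree that do not involve $X_j$, with coefficients $O(\sqrt{L/n})$. Uniformly over such monomials and $j$, we have $\langle\chi r^\circ,Z_j\rangle=o(1)$. Hence $|\nabla_jF(\gamma^\circ)|\le(C+o(1))\sqrt{L/n}$.

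These nodes have $\mu_j=0$, so the sign condition of Lemma 10 holds with $\lambda_0=C_0\sqrt{L/n}$ when $C_0$ is large. By (17), its other condition holds with $m\asymp Nq^2/\lambda_0^2\asymp n/L^5$. It follows that $k=|S|\lesssim n/L^5$.

For a lower bound on $k$, note that $\Delta=\widehat\gamma-\gamma^\circ$ is supported on $S$. Lemma 9(c) and (17) give $c\|\Delta\|^2\le D^T\Delta\lesssim q\sqrt k\|\Delta\|$. Restricting $D$ to the readouts gives

$$q\sqrt N\lesssim\|D_{\rm readouts}\|\lesssim\|Z\Delta\|_n\lesssim\|\Delta\|\lesssim q\sqrt k .$$

Thus $k\gtrsim N\asymp n/L^6$.

*The refit.* Lemma 8 with $T=\emptyset$ now gives $\widehat\theta_b\ge cL^{-6}$ and $\widehat\sigma\le C$. In the composite procedure, the same bound holds for each of the two nodewise refits on the sets that it selects. The two likelihoods share only the parameter $\theta_{ab}$. The composite profile loss is therefore the average of two strictly convex profile losses, and its minimizer lies between theirs. It too is at least $cL^{-6}$. The reported variance is bounded by Lemma 9(c), applied to both nodes.

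*The assumptions of Wang and Kolar.* Their Assumptions 2–5 are immediate for binary spins and bounded degree. Their Assumption 1 is a restricted eigenvalue condition, without centering, on a cone where $\|\Delta\|_1\lesssim\|\Delta\|$. All means other than those of $X_a$ and $X_b$ are $o(1)$, so centering changes norms on this cone by bounded factors. The condition then follows from Lemma 9(c). ∎
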